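# Exact representation of the asymmetric risk-sensitive criterion by its Taylor series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymmetric risk-sensitive criterion $\mathcal E_\Gamma[\xi]$, the initial value of the backward stochastic differential equation (BSDE) with generator $z^\intercal\Gamma z$ and terminal value $\xi$. Hu, Ji, Xu and Xue expanded it to first order at $\Gamma=0$. We assume that $\mathbb E[e^{\lambda\xi^+}+e^{\varepsilon\xi^-}]<\infty$ for some $\lambda,\varepsilon>0$, and that $\Gamma$ is positive definite with eigenvalues below $\lambda/2$. We prove that the solution is infinitely differentiable in $\Gamma$ on this whole range. If in addition $\sum_n(n\|\xi\|_{L^n})^{-1}=\infty$, then explicit averages of the Taylor polynomials at $0$ converge to the solution on the whole range, even when the Taylor series diverges. This condition is sharp for every fixed non-scalar $\Gamma$ in the range. If it fails for a law whose tails have monotone densities, then two costs with that law have the same Taylor series along the ray through $\Gamma$ and different values of $\mathcal E_\Gamma$. This applies to the standard normal law.

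**Key words.** asymmetric risk-sensitive criterion; quadratic BSDE; mean-variance representation; divergent series; quasi-analyticity

**AMS subject classifications.** 60H10, 93E20, 26E10

## 1 Introduction

A decision maker with risk sensitivity $\theta>0$ evaluates a random cost $\xi$ by $\theta^{-1}\log\mathbb E[e^{\theta\xi}]$. If $|\xi|$ has an exponential moment, then for small $\theta$
$$
\frac1\theta\log\mathbb E[e^{\theta\xi}]=\mathbb E[\xi]+\frac\theta2\mathrm{Var}[\xi]+\sum_{n\ge2}\frac{\theta^n}{(n+1)!}k_{n+1}(\xi), \tag{1.1}
$$
where $k_n(\xi)$ is the $n$th cumulant. The mean-variance formula is thus the beginning of an exact representation. By analytic continuation, the terms of (1.1) determine the criterion for every $\theta$ at which it is finite.

A single parameter cannot express different attitudes toward different sources of risk, such as those considered by Lazrak and Quenez [15]. For this purpose Hu, Ji, Xu and Xue [10] use a $d$-dimensional Brownian motion $W$, a positive definite matrix $\Gamma$ and the quadratic BSDE
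$$
dY(t)=-Z^\intercal(t)\Gamma Z(t)\,dt+Z^\intercal(t)\,dW(t),\qquad Y(T)=\xi. \tag{1.2}
$$
Their criterion is $\mathcal E_\Gamma[\xi]=Y(0)$, and $\Gamma=\frac\theta2 I$ gives the classical one. For $\Gamma=\mathrm{diag}\{\gamma_1,\gamma_2\}$ and $\mathbb E[e^{16|\xi|}]<\infty$, they expand $(Y,Z)$ to first order at $\Gamma=0$ and obtain
$$
\mathcal E_\Gamma[\xi]=\mathbb E[\xi]+\gamma_1\mathrm D_1[\xi]+\gamma_2\mathrm D_2[\xi]+o(|\Gamma|), \tag{1.3}
$$
where $\mathrm D_i[\xi]$ is the part of the variance due to $W_i$ [10, Theorems 2.5 and 2.11]. They also announce higher-order expansions under stronger exponential moments. These statements are asymptotic, so they do not give the value of the criterion at a prescribed $\Gamma\neq0$.

Convergent expansions are known in two settings. Kramkov and Pulido [14] obtain one for small parameters when $\mathbb E[\xi\mid\mathcal F_t]$ is a BMO martingale, and Becherer, Hesse and Tangpi [3] use such an expansion around a bounded liability after a change of measure. For unbounded $\xi$ and scalar $\Gamma$, Friz, Gatheral and Radoičić [9] derive a convergent expansion from the exponential transformation, which is unavailable for non-scalar $\Gamma$. Differentiability in a parameter is proved in [1] for bounded terminal values. For unbounded terminal values, Hu, Li and Wen [11] establish the second-order variational expansion needed for the maximum principle.

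This paper determines when the expansion (1.3) can be completed to an exact formula. We assume that $\mathbb E[e^{\lambda\xi^+}+e^{\varepsilon\xi^-}]<\infty$ for some $\lambda,\varepsilon>0$. We write $\mathcal D$ for the set of positive definite matrices with all eigenvalues below $\lambda/2$. There are three main results.

First, $(Y,Z)$ is infinitely differentiable in $\Gamma$ throughout $\mathcal D$, and its derivatives are bounded in terms of the moments of $\xi$ (Theorem 2.8).

Second, let $c_n(\Gamma;\xi)$ be the term of degree $n$ in the Taylor series of the criterion at $0$, and suppose that
$$
\sum_{n=1}^\infty\frac1{n\|\xi\|_{L^n}}=\infty. \tag{C}
$$
Then for every $\Gamma\in\mathcal D$,
$$
\mathcal E_\Gamma[\xi]=\mathbb E[\xi]+c_1(\Gamma;\xi)+\lim_{J\to\infty}\sum_{n\ge2}w_{J,n}\,c_n(\Gamma;\xi). \tag{1.4}
$$
Here $c_1=\sum_i\gamma_i\mathrm D_i[\xi]$ for diagonal $\Gamma$. Each sum is finite, and the weights $w_{J,n}\in[0,1]$ are explicit and independent of $\Gamma$. The same formula holds for the processes $(Y,Z)$ (Theorem 3.2).

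Finally, neither the weights nor condition (C) can be dropped. Fix a non-scalar $\Gamma\in\mathcal D$ and a law with the above exponential moments whose tails have monotone densities. If the law has unbounded support, then some cost with this law has a Taylor series of radius of convergence zero. If (C) fails, then two costs with this law share all the numbers $c_n(\Gamma;\cdot)$ but have different criteria (Theorem 3.7). So, in contrast with (1.1), no formula in these numbers can give the asymmetric criterion even for standard normal costs. This converse concerns the terms at the given matrix $\Gamma$; see Remark 3.9.

Section 2 introduces the criterion and estimates its derivatives. Section 3 proves the representation and its converse. Section 4 applies the representation to control problems.

## 2 Asymmetric risk-sensitive criterion and its derivatives

We begin with notation. Let $(\mathcal F_t)_{0\le t\le T}$ be the augmented filtration of $W$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. For a real or complex matrix, $|\cdot|$ is the operator norm. The matrices $\Gamma$ and $H$ are always symmetric.

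For $p\ge2$, let $\mathcal S^p$ and $\mathcal H^p$ be the spaces of continuous adapted processes and of predictable processes with the respective norms
$$
\|Y\|_{\mathcal S^p}=\Big\|\sup_t|Y(t)|\Big\|_p,\qquad \|Z\|_{\mathcal H^p}=\Big\|\Big(\int_0^T|Z|^2dt\Big)^{1/2}\Big\|_p .
$$
Put $\mathcal B^p=\mathcal S^p\times\mathcal H^p$. Complex values are allowed. For $\mathbb Q\sim\mathbb P$, put
$$
\|Z\|^2_{\mathrm{BMO}(\mathbb Q)}=\sup_\tau\Big\|\mathbb E^{\mathbb Q}_\tau\int_\tau^T|Z|^2dt\Big\|_\infty ,
$$
where $\tau$ runs over stopping times.

We use the following standard facts [13]. One has $\|Z\|_{\mathcal H^p}\le C_p\|Z\|_{\mathrm{BMO}(\mathbb P)}$. If $u\in\mathrm{BMO}(\mathbb P)$ is real, then the stochastic exponential of $\int u^\intercal dW$ defines a probability $\mathbb Q\sim\mathbb P$, and $\mathrm{BMO}(\mathbb Q)=\mathrm{BMO}(\mathbb P)$ with equivalent norms.

**Assumption 2.1.** The cost $\xi$ is $\mathcal F_T$-measurable, and $\mathbb E[e^{\lambda\xi^+}+e^{\varepsilon\xi^-}]\le A$ for some $\lambda,\varepsilon,A\in(0,\infty)$.

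This implies $\|\xi\|_n\le Cn$. The truncations $\xi^K=(-K)\vee\xi\wedge K$ satisfy the assumption with the same constants.

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $\Gamma\ge0$ with $2|\Gamma|<\lambda$. Then (1.2) has a unique solution such that*
$$
\mathbb E\big[e^{l\sup_tY^+(t)}+e^{\varepsilon'\sup_tY^-(t)}\big]<\infty\quad\text{for some } l>2|\Gamma|,\ \varepsilon'>0. \tag{2.1}
$$
*For every $p\ge2$ it satisfies*
$$
\mathbb E_t[\xi]\le Y(t)\le\lambda^{-1}\log\mathbb E_t[e^{\lambda\xi}],\qquad\|(Y,Z)\|_{\mathcal B^p}\le C(p,\lambda,\varepsilon,A). \tag{2.2}
$$
*If $|\xi|\le K$, then $|Y|\le K$ and $\|Z\|_{\mathrm{BMO}(\mathbb P)}\le2K$.*

*Proof.* Existence and uniqueness in the class (2.1) are due to Delbaen, Hu and Richou [7, Section 2 and Theorem 3.3], applied to $(-Y,Z)$.

We may take $l\le\lambda$. Then $Y$ is a local supermartingale and $e^{lY}$ is a local submartingale, and both have integrable suprema. With Jensen's inequality this gives the bounds on $Y$. Doob's inequalities then bound $Y^*=\sup_t|Y(t)|$ in every $L^p$.

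For a localizing stopping time $\tau$, put $S=\int_0^\tau|Z|^2dt$ and $R=\int_0^\tau Z^\intercal\Gamma Z\,dt$. The equation and Itô's formula for $Y^2$ give
$$
R\le2Y^*+\Big|\int_0^\tau Z^\intercal dW\Big|,\qquad S\le (Y^*)^2+2Y^*R+2\Big|\int_0^\tau YZ^\intercal dW\Big|.
$$
By the Burkholder–Davis–Gundy (BDG) inequality, $\|S\|_{p/2}\le C\|Y^*\|_p^2+C\|Y^*\|_p\|S\|_{p/2}^{1/2}$. This proves (2.2). If $|\xi|\le K$, then $(K-Y)^2$ lies in $[0,4K^2]$ and has drift at least $|Z|^2$, which gives the BMO bound. $\square$

Denote this solution by $F(\Gamma;\xi)$, or by $F(\Gamma)$ when $\xi$ is fixed.

**Definition 2.3.** The criterion is $\mathcal E_\Gamma[\xi]=Y(0)$. The Taylor terms $F_n(\Gamma)=(Y_n,Z_n)$ are given by
$$
Y_0(t)=\mathbb E_t[\xi],\qquad Y_n(t)=\mathbb E_t\int_t^T\sum_{i+j=n-1}Z_i^\intercal\Gamma Z_j\,ds\quad(n\ge1),
$$
where $Z_n$ is the integrand of the martingale part of $Y_n$. We put $c_n(\Gamma;\xi)=Y_n(0)$.

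This is the recursion of [9, 14]. Each $F_n$ is a homogeneous polynomial of degree $n$ in $\Gamma$. For diagonal $\Gamma$ we have $c_1=\sum_i\gamma_i\mathrm D_i[\xi]$, where $\mathrm D_i[\xi]=\mathbb E\int_0^T Z_{0,i}^2\,dt$. The next lemma iterates the argument of [10].

**Lemma 2.4.** *Let Assumption 2.1 hold. For every $N\ge0$ and $p\ge2$ there is $C$ such that*
$$
\Big\|F(\Gamma)-\sum_{n<N}F_n(\Gamma)\Big\|_{\mathcal B^p}\le C|\Gamma|^N\qquad(\Gamma\ge0,\ 2|\Gamma|<\lambda).
$$

*Proof.* Consider the BSDE with terminal value $0$ and a given driver $V^\intercal\Gamma V'$. By the Doob, BDG and Hölder inequalities, its solution has $\mathcal B^p$-norm at most $C_p|\Gamma|\|V\|_{\mathcal H^{2p}}\|V'\|_{\mathcal H^{2p}}$. By induction, $\|F_n(\Gamma)\|_{\mathcal B^p}\le C_{n,p}|\Gamma|^n$.

Put $R_N=Z-\sum_{n<N}Z_n$. For $N\ge1$, the remainder of order $N$ has terminal value $0$ and driver
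$$
R_{N-1}^\intercal\Gamma Z+\sum_{i=0}^{N-2}Z_i^\intercal\Gamma R_{N-1-i}.
$$
The claim follows by induction on $N$, for all $p$ simultaneously, starting from (2.2). $\square$

The case $N=2$ contains (1.3). To go beyond an asymptotic statement, we need estimates away from the origin with controlled growth in the order. Fix $\kappa\ge2$ and $0<\bar\gamma<\lambda/2$, and let
$$
\mathcal K=\mathcal K(\kappa,\bar\gamma)=\{\Gamma:\ \Gamma\ge\kappa^{-1}|\Gamma|I,\ |\Gamma|\le\bar\gamma\}.
$$
This set is star-shaped about $0$, and each point of $\mathcal D$ is interior to such a set. For the rest of this section, constants depend only on $p,\kappa,\bar\gamma,\lambda,\varepsilon,A$.

If $\eta$ is bounded and $(Y,Z)=F(\Gamma;\eta)$, the *associated measure* $\mathbb Q$ is defined by the stochastic exponential of $2\int(\Gamma Z)^\intercal dW$. Under $\mathbb Q$, the process $W^{\mathbb Q}=W-2\int\Gamma Z\,dt$ is a Brownian motion with the martingale representation property. Related bounds are the entropy estimate of [7] and the exponential estimate of [8] for strictly quadratic generators. We need the following comparison, in which $\|\eta\|_\infty$ does not appear.

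**Lemma 2.5.** *Let $\eta$ be bounded, $\Gamma\in\mathcal K$ and $\gamma=|\Gamma|$. For every bounded $\mathcal F_T$-measurable $\zeta\ge0$,*
$$
\big(\mathbb E_t^{\mathbb Q}[\zeta]\big)^\kappa\le\mathbb E_t\big[e^{2\gamma(\eta-Y(t))}\zeta^\kappa\big].
$$

*Proof.* We may suppose that $\gamma>0$ and that $\zeta$ is bounded away from $0$. Let $N(t)=\mathbb E^{\mathbb Q}_t[\zeta]$, write $dN=Nu^\intercal dW^{\mathbb Q}$, and put $S=\gamma I-\Gamma\ge0$. By Itô's formula, the $\mathbb P$-drift of $e^{2\gamma Y}N^\kappa$, divided by this process, is
$$
\begin{aligned}
&2\gamma Z^\intercal SZ+2\kappa u^\intercal SZ+\tfrac{\kappa(\kappa-1)}2|u|^2\\
&\qquad=2\gamma\Big(Z+\frac{\kappa u}{2\gamma}\Big)^{\!\intercal} S\Big(Z+\frac{\kappa u}{2\gamma}\Big)+\frac\kappa2u^\intercal\Big(\frac\kappa\gamma\Gamma-I\Big)u\ \ge0 .
\end{aligned}
$$
The process is bounded, so it is a submartingale. This is the assertion. $\square$

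**Lemma 2.6.** *Let Assumption 2.1 hold and $p\ge2$. There are $C,\beta>0$ such that*
$$
\|F(\Gamma;\xi^{2K})-F(\Gamma;\xi^K)\|_{\mathcal B^p}\le C\,\mathbb P(|\xi|>K)^\beta\qquad(\Gamma\in\mathcal K,\ K\ge1). \tag{2.3}
$$
*Moreover, $F(\Gamma;\xi^{2^k})\to F(\Gamma;\xi)$ in $\mathcal B^p$, uniformly on $\mathcal K$.*

*Proof.* Let $(Y,Z)$ and $(Y',Z')$ correspond to $\xi^K$ and $\xi^{2K}$, with associated measures $\mathbb Q$ and $\mathbb Q'$. Put $(U,V)=(Y'-Y,Z'-Z)$, $\zeta=|U(T)|$ and $\pi=\mathbb P(|\xi|>K)$.

Since $dU=-V^\intercal\Gamma V\,dt+V^\intercal dW^{\mathbb Q}$, we have $U(t)\ge-\mathbb E^{\mathbb Q}_t[\zeta]$. By symmetry, $U(t)\le\mathbb E_t^{\mathbb Q'}[\zeta]$. Both $Y(t)$ and $Y'(t)$ are at least $-\mathbb E_t[\xi^-]$. Lemma 2.5 therefore gives
$$
|U(t)|^\kappa\le e^{2\bar\gamma\mathbb E_t[\xi^-]}\,\mathbb E_t[\chi],\qquad\chi=e^{2\bar\gamma\xi^+}|\xi|^\kappa\mathbf 1_{\{|\xi|>K\}}.
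$$
As $2\bar\gamma<\lambda$, Hölder's inequality yields $\mathbb E[\chi]\le C\pi^{\beta_1}$ for some $\beta_1>0$.

Choose $s>0$ with $s\le1/4$, $\kappa s\le1$ and $4\bar\gamma s\le\varepsilon$. By Jensen's inequality and Doob's $L^2$ and weak $L^1$ inequalities,
$$
\mathbb E\sup_te^{4\bar\gamma s\mathbb E_t[\xi^-]}\le4A,\qquad\mathbb E\sup_t(\mathbb E_t[\chi])^{2s}\le2(\mathbb E[\chi])^{2s}.
$$
Hence $U^*=\sup_t|U(t)|$ satisfies $\mathbb E[(U^*)^{\kappa s}]\le C\pi^{s\beta_1}$. By the Cauchy–Schwarz inequality and (2.2),
$$
\mathbb E[(U^*)^p]\le\mathbb E[(U^*)^{\kappa s}]^{1/2}\,\mathbb E[(U^*)^{2p-\kappa s}]^{1/2}\le C\pi^{s\beta_1/2}.
$$
Itô's formula gives
$$
\int_0^T|V|^2dt\le (U^*)^2+2\bar\gamma U^*\int_0^T(|Z|^2+|Z'|^2)\,dt+2\Big|\int_0^TUV^\intercal dW\Big|.
$$
Taking $L^{p/2}$-norms and using (2.2), we get $\|V\|_{\mathcal H^p}^2\le C\|U^*\|_p$. This proves (2.3).

The right side of (2.3) is summable over $K=2^k$, so the solutions converge uniformly on $\mathcal K$. The limit solves (1.2), and its first component lies between $-\mathbb E_t[\xi^-]$ and $\lambda^{-1}\log\mathbb E_t[e^{\lambda\xi^+}]$. By Doob's inequalities it satisfies (2.1), so it equals $F(\Gamma;\xi)$. $\square$

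The next proof uses the BMO fixed point method of [14, 17] under the associated measure, as in [3]. What matters here is that the radius is of order $1/K$, uniformly on $\mathcal K$.

**Lemma 2.7.** *Let $|\eta|\le K$, $\Gamma\in\mathcal K$ and $\delta=2^{-10}/\kappa$. On the ball $\{|H|<\delta/K\}$ of complex symmetric matrices there is a holomorphic $\mathcal B^p$-valued map, bounded by $C_pK$, which equals $F(\Gamma+H;\eta)$ whenever $H$ is real and $\Gamma+H\ge0$.*

*Proof.* Let $(Y,Z)=F(\Gamma;\eta)$, $\gamma=|\Gamma|$ and $z=\|Z\|_{\mathrm{BMO}(\mathbb Q)}$. We have $dY=Z^\intercal\Gamma Z\,dt+Z^\intercal dW^{\mathbb Q}$. Taking conditional expectations gives $\gamma z^2\le2\kappa K$, and Itô's formula for $(K+Y)^2$ gives $z\le2K$. With $\rho=\min\{K,1/(16\gamma)\}$, these bounds imply
$$
z^2\le32\kappa K\rho,\qquad(z+\rho)^2\le66\kappa K\rho .
$$
For a complex process $\psi$, let $[\psi]=\sup_\tau\|\mathbb E_\tau^{\mathbb Q}\int_\tau^T|\psi|\,dt\|_\infty$. If this is finite, the equation
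$$
dU=-\psi\,dt+V^\intercal dW^{\mathbb Q},\qquad U(T)=0, \tag{2.4}
$$
has a unique solution with $U$ bounded, and $|U|\le[\psi]$. Itô's formula for $|U|^2$ gives $\|V\|_{\mathrm{BMO}(\mathbb Q)}\le2[\psi]$.

Take $\psi(V)=V^\intercal\Gamma V+(Z+V)^\intercal H(Z+V)$. On the closed ball of radius $\rho$ in $\mathrm{BMO}(\mathbb Q)$,
$$
[\psi(V)]\le\gamma\rho^2+|H|(z+\rho)^2\le\frac\rho4,\qquad[\psi(V)-\psi(V')]\le\Big(\frac18+6\delta\Big)\|V-V'\|_{\mathrm{BMO}(\mathbb Q)} .
$$
Thus (2.4) defines a contraction of this ball with constant at most $1/2$. Its iterates starting from $0$ are polynomials in $H$ and converge uniformly in $H$. So the fixed point $(U,V)$ is holomorphic in $H$, also as an element of $\mathcal B^p$, and $|U|\le\rho/4$.

Under $\mathbb P$, the driver of $U$ is $\psi(V)+2V^\intercal\Gamma Z$. Hence $(Y+U,Z+V)$ solves (1.2) with matrix $\Gamma+H$ and terminal value $\eta$. If $H$ is real and $\Gamma+H\ge0$, this solution is real with bounded first component, so it equals $F(\Gamma+H;\eta)$.

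It remains to bound $v=\|V\|_{\mathrm{BMO}(\mathbb P)}$, which is finite. Itô's formula for $|U|^2$ under $\mathbb P$ gives
$$
v^2\le\frac\rho2\big(\gamma v^2+4\gamma Kv+|H|(2K+v)^2\big)\le\frac{v^2}{32}+\frac{Kv}8+\frac\delta2(2K+v)^2 .
$$
This is impossible for $v>K$. Hence $v\le K$, and the bound $C_pK$ follows. $\square$

We now combine the two estimates. Deducing smoothness from holomorphic approximation on shrinking domains is a classical method of Bernstein and Beurling; see [4]. Write $D^nF(\Gamma)[H]=\frac{d^n}{dt^n}F(\Gamma+tH)|_{t=0}$.

**Theorem 2.8.** *Let Assumption 2.1 hold and $p\ge2$. Then $F:\mathcal D\to\mathcal B^p$ is infinitely differentiable. For each set $\mathcal K$ there are a constant $C$ and an integer $q\geq1$ such that*
$$
\frac1{n!}\big\|D^nF(\Gamma)[H]\big\|_{\mathcal B^p}\le\big(C\,|H|\,\big\|1+|\xi|\big\|_{qn}\big)^n \tag{2.5}
$$
*for all $n\ge1$, $\Gamma\in\mathcal K\setminus\{0\}$ and real $H$. For $\Gamma\in\mathcal D$, the map $t\mapsto F(t\Gamma)$ is infinitely differentiable on $[0,1]$, and its Taylor coefficients at $0$ are the $F_n(\Gamma)$.*

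*Proof.* For $k\ge0$, let $\Delta_k=F(\cdot\,;\xi^{2^{k+1}})-F(\cdot\,;\xi^{2^k})$ and $\pi_k=\mathbb P(|\xi|>2^k)$. By Lemma 2.6,
$$
F(\cdot\,;\xi)=F(\cdot\,;\xi^1)+\sum_{k\ge0}\Delta_k . \tag{2.6}
$$
Let $\bar\gamma'$ be the midpoint of $\bar\gamma$ and $\lambda/2$, and put $r_k=2^{-k-1}\min\{\delta,\bar\gamma'-\bar\gamma\}$.

Let $\Gamma\in\mathcal K$, and suppose first that $\frac12I\le H\le I$. Since $\kappa\ge2$, we have $\Gamma+tH\in\mathcal K(\kappa,\bar\gamma')$ for $0\le t<r_k$. On this interval, Lemma 2.6 bounds $t\mapsto\Delta_k(\Gamma+tH)$ by $C\pi_k^\beta$. By Lemma 2.7, this function extends holomorphically to $|t|<r_k$ with bound $C2^k$.

The two-constants theorem [16, Section 4.3], applied to the slit disc, gives an absolute $\alpha>0$ with the following property. If $u$ is holomorphic on the unit disc, $|u|\le1$, and $|u|\le a\le1$ on $[0,1)$, then $|u|\le a^\alpha$ on the disc of radius $1/2$. By composing with linear functionals, the same holds for Banach space valued $u$. Cauchy's estimate now yields
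$$
\frac1{n!}\|D^n\Delta_k(\Gamma)[H]\|_{\mathcal B^p}\le C^{n+1}2^{k(n+1)}\pi_k^{\alpha\beta}. \tag{2.7}
$$
At $\Gamma=0$, the derivatives are those of the holomorphic extension.

For an arbitrary real $H$ with $|H|\le1$, apply (2.7) to $\frac34I+\frac s4H$ with $s\in[-1,1]$. The derivative is a polynomial in $s$ of degree at most $n$, and its coefficient of $s^n$ is $4^{-n}D^n\Delta_k(\Gamma)[H]$. By Chebyshev's bound, this coefficient is at most $2^{n-1}$ times the supremum of the polynomial on $[-1,1]$. So (2.7) holds for all $|H|\le1$, with a larger $C$.

Let $X=1+|\xi|$, and choose an integer $m\ge1/(\alpha\beta)$. Markov's inequality gives
$$
\pi_k^{\alpha\beta}\le\pi_k^{1/m}\le\big(2^{-k}\|X\|_{m(n+2)}\big)^{n+2}.
$$
The sum of the right sides of (2.7) is therefore at most $2C^{n+1}\|X\|_{m(n+2)}^{n+2}$. Since $\|X\|_j\le Cj$, this is at most $(C'\|X\|_{3mn})^n$ for $n\ge1$. By Lemma 2.7, the first term of (2.6) contributes at most $C^n$.

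Thus all the differentiated series (2.6) converge uniformly on $\mathcal K$. This proves both smoothness assertions and (2.5) with $q=3m$. Lemma 2.4 identifies the Taylor coefficients. $\square$

**Remark 2.9.** Under the hypothesis $\mathbb E[e^{16|\xi|}]<\infty$ of [10], the theorem covers all eigenvalues in $(0,8)$. The threshold $\lambda/2$ cannot be raised in general. Indeed, if $\mathbb E[e^{l\xi}]=\infty$ for some $l>\lambda$, then (1.2) has no solution for $\Gamma=\frac l2I$, because $e^{lY}$ would be a nonnegative local martingale.

## 3 Exact representation of the criterion

### 3.1 Problem formulation

Given $\Gamma\in\mathcal D$, we ask whether $\mathcal E_\Gamma[\xi]$ can be recovered from the sequence $(c_n(\Gamma;\xi))_{n\ge0}$. The answer depends on condition (C), where we use the convention $1/0=\infty$.

The norms $\|\xi\|_n$ are nondecreasing. By Cauchy's condensation test, (C) is equivalent to $\sum_j1/\|\xi\|_{2^j}=\infty$. It is also equivalent to the existence of positive numbers $B,m_1,m_2,\dots$ with
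$$
1+\|\xi\|_{4^j}\le Bm_j\quad(j\ge1),\qquad\sum_{j\ge1}\frac1{m_j}=\infty. \tag{3.1}
$$
For example, suppose that $\mathbb E[\exp(e^{a|\xi|})]<\infty$ for some $a>0$. Then $a|\xi|\le\log n+e^{a|\xi|}/n$ and $\|e^{a|\xi|}\|_n\le Cn$, so (3.1) holds with $m_j=j$. On the other hand, (C) fails for a normal law, since then $\|\xi\|_n$ is of order $\sqrt n$.

**Definition 3.1.** Let $m_j>0$ with $\sum_j1/m_j=\infty$. For an integer $J\ge1$, let $J'$ be the least integer such that $S_J:=\sum_{j=J+1}^{J'}1/m_j\ge J$. Put
$$
s_j=\frac1{S_J}\sum_{i=J+1}^j\frac1{m_i}\qquad(J\le j\le J').
$$
The weight $w_{J,n}$ is the probability that, among $n$ independent uniform points of $[0,1]$, fewer than $2^j$ lie in $[0,s_j]$ for each $j=J+1,\dots,J'$.

The weights are nonincreasing in $n$. They equal $1$ for $n<2^{J+1}$ and vanish for $n\ge2^{J'}$. Hence $\sum_nw_{J,n}F_n$ is a convex combination of finitely many Taylor polynomials.

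### 3.2 Representation under condition (C)

The reconstruction of a quasi-analytic function from its Taylor coefficients goes back to Carleman [5] and Bang [2]. We use a dyadic version of repeated Taylor expansion and give the proof in full.

**Theorem 3.2.** *Let Assumption 2.1 and (3.1) hold. For every $p\ge2$ and every set $\mathcal K(\kappa,\bar\gamma)$ there is $J_0$, depending only on $p,\kappa,\bar\gamma,\lambda,\varepsilon,A,B$, such that*
$$
\sup_{\Gamma\in\mathcal K}\Big\|F(\Gamma)-\sum_{n\ge0}w_{J,n}F_n(\Gamma)\Big\|_{\mathcal B^p}\le2\cdot4^{-2^J}\qquad(J\ge J_0).
$$
*In particular, (1.4) holds for every $\Gamma\in\mathcal D$.*

*Proof.* Fix $\Gamma\in\mathcal K\setminus\{0\}$. Put $X=1+|\xi|$ and $a_n(t)=\frac1{n!}\frac{d^n}{dt^n}F(t\Gamma)$. By Theorem 2.8, $a_n(0)=F_n(\Gamma)$, and for $n\ge1$ and $t\in[0,1]$,
$$
\|a_n(t)\|_{\mathcal B^p}\le M_n:=(C\bar\gamma)^n\,\mathbb E[X^{qn}]^{1/q}.
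$$
Put $M_0=1$. By the Cauchy–Schwarz inequality, the ratios $\varrho_n=M_n/M_{n-1}$ are nondecreasing.

We first bound these ratios. For $L=e\|X\|_{N^2}$ we have $\mathbb P(X>L)\le e^{-N^2}$, and so
$$
\mathbb E[X^{qN}]\le L^q\,\mathbb E[X^{q(N-1)}]+\|X\|_{2qN}^{qN}\,e^{-N^2/2}.
$$
For large $N$ the last term is at most $1$, whereas the first is at least $1$. Hence $\varrho_N\le C'\|X\|_{N^2}$ for large $N$. The steps $h_j=s_j-s_{j-1}$ satisfy $h_j\le1/(Jm_j)$. By (3.1), for $J\ge J_0$,
$$
\varrho_{2^j}h_j\le C'B/J\le1/16\qquad(J<j\le J'). \tag{3.2}
$$

Put $t_j=1-s_j$, so that $t_{J'}=0$, $t_J=1$ and $t_{j-1}=t_j+h_j$. Define approximations $b_n^j$ of $a_n(t_j)$, for $n<2^j$, by
$$
b_n^{J'}=a_n(0),\qquad b_k^{j-1}=\sum_{n=k}^{2^j-1}\binom nkh_j^{n-k}\,b_n^j\quad(k<2^{j-1}).
$$
The coefficient of $a_n(0)$ in $b_0^J$ is
$$
\sum\ \prod_{j=J+1}^{J'}\binom{n_j}{n_{j-1}}h_j^{n_j-n_{j-1}},
$$
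where the sum is over $0=n_J\le\dots\le n_{J'}=n$ with $n_j<2^j$. This multinomial probability is $w_{J,n}$. Thus $b_0^J=\sum_nw_{J,n}F_n(\Gamma)$.

Let $e_j=\max_{n<2^j}\|b_n^j-a_n(t_j)\|_{\mathcal B^p}/M_n$. Fix $j$ with $J<j\le J'$, and let $N=2^j$ and $k<N/2$. Note that $M_n\le M_k\varrho_N^{n-k}$ for $k\le n\le N$. Taylor's formula and (3.2) give
$$
\Big\|a_k(t_{j-1})-\sum_{n=k}^{N-1}\binom nkh_j^{n-k}a_n(t_j)\Big\|_{\mathcal B^p}\le\binom Nkh_j^{N-k}M_N\le2^N16^{-N/2}M_k=2^{-N}M_k .
$$
Also,
$$
\sum_{n=k}^{N-1}\binom nkh_j^{n-k}M_n\le M_k\sum_{n\ge k}\binom nk16^{k-n}=\Big(\frac{16}{15}\Big)^{k+1}M_k\le2^{N/2}M_k .
$$
Therefore $e_{j-1}\le2^{N/2}e_j+2^{-N}$. So $e_j\le2\cdot4^{-N}$ implies $e_{j-1}\le2\cdot4^{-N/2}$. Since $e_{J'}=0$, we obtain $e_J\le2\cdot4^{-2^J}$. As $a_0(t_J)=F(\Gamma)$ and $M_0=1$, the theorem follows. $\square$

If $\mathbb E[\exp(e^{a|\xi|})]<\infty$ for some $a>0$, then $\lambda$ is arbitrary. The single array of weights obtained from $m_j=j$ therefore represents the criterion for all such costs and all positive definite $\Gamma$. The number of terms grows very quickly with $J$, so the theorem is not meant as a numerical method.

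### 3.3 Necessity of condition (C)

In this subsection, $\mu$ is a law on $\mathbb R$ with the exponential moments of Assumption 2.1, and $\Gamma\in\mathcal D$ is not a multiple of $I$. Let $\gamma_-<\gamma_+$ be its extreme eigenvalues, with unit eigenvectors $v_-$ and $v_+$. Put
$$
r=\gamma_-/\gamma_+\in(0,1),\qquad b=2\theta\gamma_+\quad(0\le\theta\le1).
$$
We use costs whose conditional law is drawn by one source of risk and whose value is then drawn by another.

**Lemma 3.3.** *Let $\Pi$ be a probability on the space of laws on $\mathbb R$ such that $\int m\,\Pi(dm)=\mu$. There is an $\mathcal F_T$-measurable $\xi$ with law $\mu$ such that*
$$
\exp\big(rb\,\mathcal E_{\theta\Gamma}[\xi]\big)=\int\Big(\int e^{bx}m(dx)\Big)^r\Pi(dm)\qquad(0\le\theta\le1).
$$

*Proof.* Choose a random law $\mathsf m$ with distribution $\Pi$ as a measurable function of $v_-^\intercal W(T/2)$. Choose a uniform variable on $(0,1)$ as a function of $v_+^\intercal(W(T)-W(T/2))$. Let $\xi$ be the quantile function of $\mathsf m$ evaluated at this variable. Then $\xi$ has conditional law $\mathsf m$ given $\mathcal F_{T/2}$, and so it has law $\mu$.

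The case $\theta=0$ is trivial. For $\theta>0$, put
$$
Y(t)=\frac1b\log\mathbb E_t[e^{b\xi^K}]\quad(t\ge T/2),\qquad Y(t)=\frac1{rb}\log\mathbb E_t[e^{rbY(T/2)}]\quad(t\le T/2).
$$
The martingale integrand $Z$ of $Y$ is parallel to $v_+$ after $T/2$ and to $v_-$ before $T/2$. Thus $\theta Z^\intercal\Gamma Z$ equals $\frac b2|Z|^2$ and $\frac{rb}2|Z|^2$ on these intervals respectively. By Itô's formula, $(Y,Z)=F(\theta\Gamma;\xi^K)$. Let $K=2^k\to\infty$, and use Lemma 2.6 and dominated convergence. $\square$

For a law on the two points $0$ and $K$, the integrand in Lemma 3.3 is $(1-y+ye^{Kb})^r$. It has branch points at distance $\pi/|K|$ from the real axis. We shall superpose such functions with $|K|\to\infty$, in the spirit of the Wolff–Denjoy series [6]. The following lemma bounds the mass needed to produce a given frequency.

**Lemma 3.4.** *For real $\omega$ and $K$ with $|K|\ge1$, there is a real signed measure $\nu$ on $(0,1)$, of total variation $\|\nu\|\le C_r\exp(4|\omega/K|+2K^2)$, such that*
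$$
\int(1-y+ye^{Kb})^r\,\nu(dy)=b^2e^{-b^2}\cos(\omega b)\qquad\text{for all } b\in\mathbb R. \tag{3.3}
$$
*Moreover, $\int\nu(dy)=\int y\,\nu(dy)=0$.*

*Proof.* The right side is even in $b$, so we may take $K\ge1$. Let $\mathsf G$ be Euler's gamma function, and put
$$
R(z)=\frac{\mathsf G(-r)}{\mathsf G(-z)\,\mathsf G(z-r)}.
$$
This function is entire and $R(0)=0$. By Stirling's formula, $|R(\sigma+i\tau)|\le C_re^{4|\tau|}$ for $|\sigma|\le2$. Integration by parts and the beta integral give, for $r<\operatorname{Re}z<1$,
$$
\int_{\mathbb R}\big((1+e^t)^r-1\big)e^{-zt}dt=\frac rz\,\frac{\mathsf G(1-z)\,\mathsf G(z-r)}{\mathsf G(1-r)}=\frac1{R(z)}. \tag{3.4}
$$

Let $\varphi(x)=(x/K)^2\exp(-(x/K)^2+i\omega x/K)$. Its two-sided Laplace transform is
$$
\tilde\varphi(z)=\int_{\mathbb R}\varphi(x)e^{-zx}dx=K\sqrt\pi\Big(\frac12+\frac{\zeta^2}4\Big)e^{\zeta^2/4},\qquad\zeta=i\omega-Kz .
$$
For $|\sigma|\le2$, substitute $v=\omega-K\tau$ and use $|\tau|\le|\omega|/K+|v|$. This gives
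$$
\int_{\mathbb R}|(\tilde\varphi R)(\sigma+i\tau)|\,d\tau\le C_re^{4|\omega|/K+K^2}\int_{\mathbb R}(1+K^2+v^2)e^{4|v|-v^2/4}dv\le\Lambda,
$$
where $\Lambda=C_r'\exp(4|\omega|/K+2K^2)$.

By Cauchy's theorem, the function
$$
u(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\tilde\varphi(z)R(z)e^{zs}dz
$$
does not depend on $\sigma\in[-2,2]$. The choices $\sigma=\pm2$ give $|u(s)|\le\Lambda e^{-2|s|}$. Fourier inversion on the line $\sigma=0$ gives $\int u\,ds=\tilde\varphi(0)R(0)=0$. For $\sigma\in(r,1)$, Fubini's theorem and (3.4) now give
$$
\int(1+e^{x-s})^ru(s)\,ds=\int\big((1+e^t)^r-1\big)u(x-t)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\tilde\varphi(z)e^{zx}dz=\varphi(x).
$$

Let $\nu$ be the image of $(1+e^{-s})^r\operatorname{Re}u(s)\,ds$ under $y=1/(1+e^s)$. Then $\|\nu\|\le3\Lambda$. Since $1-y+ye^x=(1+e^{x-s})/(1+e^{-s})$, we obtain (3.3) by taking $x=Kb$. The last assertion follows by evaluating (3.3) and its derivative at $b=0$. $\square$

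**Proposition 3.5.** *Let $E$ be an interval of length one. Let $\alpha_k,\omega_k,K_k$ be real numbers with $|K_k|\ge1$, and let $f_k>0$. Suppose that $\mu(dx)\ge f_k\,dx$ on $E\cup(E+K_k)$ and that*
$$
\sum_k\frac{|\alpha_k|}{f_k}\exp\big(4|\omega_k/K_k|+2K_k^2\big)<\infty. \tag{3.5}
$$
*Put $g(b)=\sum_k\alpha_k\cos(\omega_kb)$ and $\ell(b)=\int_Ee^{bx}dx$. Then there are $c>0$ and costs $\xi,\xi'$, both with law $\mu$, such that*
$$
e^{rb\,\mathcal E_{\theta\Gamma}[\xi]}-e^{rb\,\mathcal E_{\theta\Gamma}[\xi']}=c\,\ell(b)^r\,b^2e^{-b^2}g(b)\qquad(0\le\theta\le1). \tag{3.6}
$$

*Proof.* Let $\nu_k$ be the measure of Lemma 3.4 for $(\omega_k,K_k)$. Choose $c>0$ with $c\sum_k|\alpha_k|\|\nu_k\|/f_k\le1$. Since $f_k\le1$, the measure $\nu=c\sum_k\alpha_k\,\delta_k\otimes\nu_k$ is finite. Let $\nu^+-\nu^-$ be its Jordan decomposition.

Let $m_{k,y}$ be the law with density $(1-y)\mathbf 1_E+y\mathbf 1_{E+K_k}$. Then $m_{k,y}\le\mu/f_k$. By the last assertion of Lemma 3.4,
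$$
\int m_{k,y}\,d\nu^+=\int m_{k,y}\,d\nu^-=:\mu_0,
$$
and $\mu_0\le\mu$ by the choice of $c$.

Define $\Pi^\pm$ as the image of $\nu^\pm$ under $(k,y)\mapsto m_{k,y}$, plus the image of $\mu-\mu_0$ under $x\mapsto\delta_x$. Both are probabilities, and $\int m\,\Pi^\pm(dm)=\mu$. Apply Lemma 3.3 to $\Pi^+$ and $\Pi^-$ and subtract. The contributions of the Dirac masses cancel, and $\int e^{bx}m_{k,y}(dx)=\ell(b)(1-y+ye^{K_kb})$. So (3.6) follows from (3.3). $\square$

**Assumption 3.6.** For some $x_0>0$, the restriction of $\mu$ to $\{|x|\ge x_0\}$ has a density $f$ such that $f(x)$ and $f(-x)$ are nonincreasing for $x\ge x_0$.

**Theorem 3.7.** *Let the law $\mu$ satisfy Assumptions 2.1 and 3.6, and let $\Gamma\in\mathcal D$ be non-scalar.*

*(i) If $\mu$ has unbounded support, there is a cost $\xi$ with law $\mu$ such that $\sum_nc_n(\Gamma;\xi)\theta^n$ diverges for every $\theta\ne0$.*

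*(ii) If $\mu$ violates (C), then for every $\theta_0\in(0,1)$ there are costs $\xi,\xi'$ with law $\mu$ such that*
$$
\mathcal E_{\theta\Gamma}[\xi]=\mathcal E_{\theta\Gamma}[\xi']\quad(0\le\theta\le\theta_0),\qquad\mathcal E_\Gamma[\xi]>\mathcal E_\Gamma[\xi'].
$$
*In particular, $c_n(\Gamma;\xi)=c_n(\Gamma;\xi')$ for all $n$.*

*Proof.* In both cases $\mu$ has unbounded support. So $f>0$ on $\sigma[x_0,\infty)$ for some sign $\sigma$. Take $E=\sigma[x_0,x_0+1]$, on which $f$ is bounded away from $0$.

(i) For $k\ge1$, let $K_k=\sigma k$ and $f_k=f(\sigma(x_0+1+k))$. Choose strictly increasing integers $n_k\ge k$ with $e^{-n_k}\le2^{-k}f_ke^{-2k^2}$. Put $\omega_k=2kn_k$ and $\alpha_k=e^{-9n_k}$. Then (3.5) holds, $g$ is smooth, and
$$
\frac{|g^{(2n_k)}(0)|}{(2n_k)!}\ge\frac{\alpha_k\omega_k^{2n_k}}{(2n_k)^{2n_k}}=(e^{-9}k^2)^{n_k}.
$$
So the Taylor series of $g$ at $0$ has radius zero. If the series for both $\xi$ and $\xi'$ had positive radius, then comparing Taylor series in (3.6) would give a positive radius for $g$. Hence one of these two costs has the required property.

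(ii) Let $L_j=(\int|x|^{2^j}d\mu)^{2^{-j}}$. Then $\sum_j1/L_j<\infty$ and $L_j\le C2^j$.

We first bound the density from below. For large $j$, the Paley–Zygmund inequality applied to $|x|^{2^j}$ gives
$$
\mu(|x|>L_j/2)\ge\tfrac14(L_j/L_{j+1})^{2^{j+1}}\ge e^{-4^j}.
$$
Assumption 2.1 gives $\mu(|x|>8^j)\le\frac12e^{-4^j}$ for large $j$. By monotonicity of $f$, there is then a sign $\sigma_j$ such that
$$
f\ge\tfrac14\,8^{-j}e^{-4^j}\ge e^{-2\cdot4^j}\quad\text{on }\sigma_j[x_0,L_j/2].
$$
Since $L_j\to\infty$, there is $j_0$ such that, for $j\ge j_0$, we have $L_j\ge4$ and
$$
\mu(dx)\ge e^{-2\cdot4^j}dx\quad\text{on }E\cup(E+\sigma_jL_j/4). \tag{3.7}
$$

We next construct $g$ by the classical method of infinite convolutions; compare [12]. Let $n_j$ be the least even integer not smaller than $256\cdot16^j/L_j+8^j$. Then $\sum_jn_j16^{-j}<\infty$. Put $b_1=2\gamma_+$, and increase $j_0$ so that
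$$
e\sum_{j\ge j_0}n_j16^{-j}<(1-\theta_0)b_1 .
$$
Consider a sum of independent random variables, of which $n_j$ are uniform on $[-e16^{-j},e16^{-j}]$ for each $j\ge j_0$. Its characteristic function is
$$
\widehat g_0(\omega)=\prod_{j\ge j_0}\Big(\frac{\sin(e16^{-j}\omega)}{e16^{-j}\omega}\Big)^{n_j}.
$$
This function is nonnegative, and $\widehat g_0(\omega)\le e^{-n_j}$ whenever $|\omega|\ge16^j$ and $j\ge j_0$. The sum therefore has a continuous even density $g_0$ with $g_0(0)>0$. The support of $g_0$ lies in $\{|b|<(1-\theta_0)b_1\}$.

Let $g(b)=\sum_{m\in\mathbb Z}g_0(b-(2m+1)b_1)$. Then $g=0$ on $[0,\theta_0b_1]$ and $g(b_1)>0$. The function $g$ is even and periodic, with Fourier series
$$
g(b)=\sum_{k\ge0}\alpha_k\cos(\omega_kb),\qquad\omega_k=\pi k/b_1,\qquad|\alpha_k|\le\widehat g_0(\omega_k)/b_1 .
$$
If $16^j\le\omega_k<16^{j+1}$ with $j\ge j_0$, take $K_k=\sigma_jL_j/4$ and $f_k=e^{-2\cdot4^j}$, as (3.7) allows. For the finitely many remaining $k$, use the values belonging to $j_0$. The indices belonging to a given $j$ contribute to (3.5) at most
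$$
C16^j\exp\Big(-n_j+\frac{256\cdot16^j}{L_j}+\frac{L_j^2}8+2\cdot4^j\Big)\le C16^j\exp(-8^j+C4^j).
$$
This is summable in $j$, so Proposition 3.5 applies.

Identity (3.6) gives equality of the two criteria for $0<\theta\le\theta_0$ and strict inequality for $\theta=1$. At $\theta=0$, both criteria equal the mean of $\mu$. The Taylor terms agree by Lemma 2.4. $\square$

Theorems 3.2 and 3.7 together answer the question of Section 3.1.

**Corollary 3.8.** *Let $\eta$ satisfy Assumption 2.1, and let $\Gamma\in\mathcal D$ be non-scalar. Let $\mathcal X$ be the set of costs $\xi$ with $\mathbb P(\pm\xi>x)\le\mathbb P(\pm\eta>x)$ for all $x>0$ and both signs. Then $\mathcal E_\Gamma[\xi]$ is determined on $\mathcal X$ by the sequence $(c_n(\Gamma;\xi))_{n\ge0}$ if and only if $\eta$ satisfies (C).*

*If the law of $\eta$ satisfies Assumption 3.6, the same equivalence holds on the set of costs having exactly this law.*

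*Proof.* If $\eta$ satisfies (C), then Theorem 3.2 applies to every $\xi\in\mathcal X$ with the same numbers $m_j=1+\|\eta\|_{4^j}$.

Suppose that (C) fails. Theorem 3.7(ii) gives the assertion for the exact law. For $\mathcal X$, apply that theorem to the law of $U\eta$, where $U$ is uniform on $(0,1)$ and independent of $\eta$. The tails of this law are dominated by those of $\eta$. Its density at $\pm x$, for $x>0$, is $\mathbb E[|\eta|^{-1};\,\pm\eta>x]$, which is nonincreasing in $x$. Finally, $\|U\eta\|_n=(n+1)^{-1/n}\|\eta\|_n\ge\frac12\|\eta\|_n$, so this law also violates (C). $\square$

In financial terms, two standard normal costs can be equally good for a decision maker at every intensity $\theta\le\theta_0$ of her risk attitudes $\theta\Gamma$, while she strictly prefers one of them at $\theta=1$. Any difference between the eigenvalues of $\Gamma$, however small, is enough for this. For scalar $\Gamma\in\mathcal D$, condition (C) is unnecessary: the criterion is analytic in $\theta$, and the terms of (1.1) always determine it.

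**Remark 3.9.** The two costs in Theorem 3.7(ii) depend on $\Gamma$, and their Taylor terms are shown to agree only along the ray through $\Gamma$. We do not decide whether the terms in all directions together determine the criterion under a condition weaker than (C). Nonzero singular matrices are covered by Lemma 2.4, but not by Theorems 2.8 and 3.2.

## 4 An application to asymmetric risk-sensitive control

In the control problem of [10], an admissible control $u\in\mathcal U$ generates a state $X^u$ and a cost
$$
\xi^u=\Phi(X^u(T))+\int_0^Tf(t,X^u(t),u(t))\,dt .
$$
The objective is to minimize $\mathcal J(u)=\mathcal E_\Gamma[\xi^u]$. Since the estimate of Theorem 3.2 is uniform in the cost, it passes to this problem. Take the weights of Definition 3.1 with $m_j=j$, and put
$$
\mathcal J_J(u)=\mathbb E[\xi^u]+c_1(\Gamma;\xi^u)+\sum_{n\ge2}w_{J,n}\,c_n(\Gamma;\xi^u).
$$
This is the mean-variance objective with finitely many corrections. Each correction is obtained from conditional expectations and martingale representations under $\mathbb P$.

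**Corollary 4.1.** *Let $\Gamma$ be positive definite, and suppose that $\sup_{u\in\mathcal U}\mathbb E[\exp(e^{a|\xi^u|})]<\infty$ for some $a>0$. Then, for all large $J$,*
$$
\Big|\inf_{\mathcal U}\mathcal J-\inf_{\mathcal U}\mathcal J_J\Big|\le2\cdot4^{-2^J},
$$
*and every $\epsilon$-optimal control for $\mathcal J_J$ is $(\epsilon+4^{1-2^J})$-optimal for $\mathcal J$.*

*Proof.* Fix $\lambda>2|\Gamma|$ and a set $\mathcal K$ containing $\Gamma$. By the estimate following (3.1), the costs $\xi^u$ satisfy (3.1) with $m_j=j$ and a common $B$. They also satisfy Assumption 2.1 with common constants. Theorem 3.2 gives $\sup_u|\mathcal J(u)-\mathcal J_J(u)|\le2\cdot4^{-2^J}$ for $J\ge J_0$, and both claims follow. $\square$

The hypothesis holds when $\Phi$ and $f$ are bounded, as in [10, Section 3.2]. No smallness of $\Gamma$ is required.
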